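# The Hausdorff Distance between Reach Flowpipes

Claude

*Autonomous unpublished manuscript*

## Abstract

A reachpipe describes an infinite set of traces by a finite, linearly interpolated sequence of polytopes. We ask whether the Hausdorff distance between two such trace sets can be computed, when traces are compared in the Skorokhod metric over the $L_1$ or $L_\infty$ norm. For rational polytopes in any dimension, we compute it to any requested number of bits in polynomial space. Already for scalar pipes with $m$ samples, approximating it within a factor $m^{1-\eta}$ is PSPACE-hard for every fixed $0<\eta<1$. In every dimension $d\ge 2$, it is undecidable whether the distance is at most $1$.

## 1 Introduction

A conformance check asks whether each behaviour of one system is close to some behaviour of another. For two individual traces, closeness can be measured by the Skorokhod metric $D_S$, which charges for errors in both value and timing [5, 8]. For sets of traces $F_1,F_2$, the corresponding quantity is

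$$\sup_{f\in F_1}\ \inf_{g\in F_2} D_S(f,g).$$

Its symmetric version is the Hausdorff distance.

Majumdar and Prabhu [9] represent trace sets by *polygonal polytope-reachpipes* (PPRs). They compute the smallest distance between a trace of one PPR and a trace of another, and they bound the largest. They set the Hausdorff distance aside in a remark, because enlarging both trace sets can move it in either direction.

That objection does not apply when the second pipe is a specification, such as a tolerance envelope. Only the first set is then over-approximated, and the quantity above can only grow. Nor does it apply when two envelopes are compared with each other. The Hausdorff distance is also the only one of the three distances that is a metric on the trace sets. We therefore ask whether it can be computed for two PPRs.

First, we show that it can be approximated to any precision in polynomial space (Theorem 1). Second, we show that even a very coarse approximation is PSPACE-hard for pipes of intervals on the real line (Theorem 2). Third, we show that exact comparison with a threshold is undecidable for pipes of polygons in the plane (Theorem 3). Both lower bounds use pipes with many samples inside one timing tolerance, and some samples are lower-dimensional polytopes.

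The closest geometric work concerns *uncertain curves*, which have one vertex in each of a sequence of regions. Maximizing the Fréchet distance over such curves is NP-hard [2], even on the line [3]. There the number of vertices is fixed in advance, so threshold questions can be written in the decidable theory of the reals. A trace in a pipe may turn arbitrarily often between two samples, and our lower bounds exploit this.

Distances that are approximable but undecidable are known for timed automata [4]. A pipe, however, has no branching and no clocks, so we must build both from geometry. For branching we adapt a padding argument from containment problems for path queries and chain regular expressions [10, 12]. For clocks we use the motion of a polygon between two samples. Our encoding of counters follows Puri [15] and Miller [13], who used timed automata with irrational constants. Related simulations that avoid equality tests appear in [6, 7]. We know of no earlier algorithm or lower bound for the Hausdorff distance between the trace sets of PPRs.

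**Outline of the Paper.** Section 2 restates the distance as an inclusion problem, and Section 3 gives the algorithm. Section 4 reduces pattern avoidance to the Hausdorff distance. Sections 5 and 6 apply this reduction on the line and in the plane. Three proofs are deferred to the Appendix.

## 2 Preliminaries: Pipes and Their Traces

### 2.1 Trace Metrics and Hausdorff Distances

A *trace* is a continuous map from a compact interval to $\mathbb R^d$. A *subtrace* is its restriction to a closed subinterval, possibly a point. A *retiming* is an increasing continuous bijection between intervals. The norm is $L_1$ or $L_\infty$, with closed unit ball $B$. The Fréchet and Skorokhod distances are

$$D_F(f,g)=\inf_r\sup_t\|f(t)-g(r(t))\|,$$

$$D_S(f,g)=\inf_r\sup_t\ \max\big(\|f(t)-g(r(t))\|,\ |t-r(t)|\big),$$

where $r$ ranges over retimings between the two domains.

A PPR $R$ is given by rational times $t_0<\dots<t_m$ and *samples* $R(t_k)$, which are nonempty rational polytopes in halfspace form. On the *segment* $[t_k,t_{k+1}]$ it is completed by Minkowski interpolation:

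$$R\big((1-\lambda)t_k+\lambda t_{k+1}\big)=(1-\lambda)R(t_k)+\lambda R(t_{k+1}).$$

The set $\{(x,t):x\in R(t)\}$ is convex over each segment. We write $\mathrm{Fpipe}(R)$ for the set of traces $f$ with $f(t)\in R(t)$ for all $t$, and $R^\delta$ for the PPR $t\mapsto R(t)+\delta B$.

**Definition 1 (Hausdorff Distance).** For PPRs $R_1,R_2$, let

$$\vec H_S(R_1,R_2)=\sup_{f\in \mathrm{Fpipe}(R_1)}\ \inf_{g\in \mathrm{Fpipe}(R_2)}D_S(f,g).$$

Let $H_S(R_1,R_2)$ be the larger of $\vec H_S(R_1,R_2)$ and $\vec H_S(R_2,R_1)$. Define $\vec H_F$ and $H_F$ in the same way from $D_F$.

As in [8, 9], put $\hat f(t)=(f(t),t)$ and $\hat R(t)=R(t)\times\{t\}$, with norm $\max(\|x\|,|t|)$. Then $\vec H_S(R_1,R_2)=\vec H_F(\hat R_1,\hat R_2)$. If both pipes have time domain $[0,\varepsilon]$, no retiming moves a time by more than $\varepsilon$, so

$$\vec H_F(R_1,R_2)\ \le\ \vec H_S(R_1,R_2)\ \le\ \max\big(\vec H_F(R_1,R_2),\varepsilon\big).\tag{1}$$

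### 2.2 Fitting a Trace into a Pipe

A *matching* of two intervals is a pair $(\alpha_1,\alpha_2)$ of continuous non-decreasing maps from $[0,1]$ onto them. A trace $f$ *fits* $R$ if some matching of their domains has $f(\alpha_1(\theta))\in R(\alpha_2(\theta))$ for all $\theta$.

Let $\rho(f,R)=\inf_{g\in\mathrm{Fpipe}(R)}D_F(f,g)$. The next lemma is a version of [9, Theorem 2]. We prove it in the Appendix.

**Lemma 1.** *$\rho(f,R)\le\delta$ iff $f$ fits $R^\delta$.*

The function $\rho(\cdot,R_2)$ is 1-Lipschitz for $D_F$, and a trace that fits $R_1$ has $\rho(f,R_1)=0$. This gives the following.

**Proposition 1 (From Distance to Inclusion).** *$\vec H_F(R_1,R_2)\le\delta$ iff every trace that fits $R_1$ also fits $R_2^\delta$.* ∎

Fitting does not depend on the sample times. We therefore write a PPR as a list $\langle Q_0,\dots,Q_m\rangle$, with a point standing for a singleton, and write $RR'$ for the concatenation of two lists. We use two facts throughout.

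1. A trace fits $\langle Q_0,\dots,Q_m\rangle$ iff it splits into $m$ consecutive subtraces that fit the $m$ segments.
2. A trace that fits $\langle Q,Q'\rangle$ starts in $Q$, ends in $Q'$ and stays in $\mathrm{conv}(Q\cup Q')$. The converse holds if one of $Q,Q'$ contains the other: traverse the whole trace while the pipe rests at the larger set.

**Example 1.** The same traces fit $\langle 0,[0,2],0\rangle$ and $\langle 0,[0,2],0,[0,2],0\rangle$, namely the loops at $0$ within $[0,2]$. On the time domain $[0,\varepsilon]$, these pipes thus have $H_S\le\varepsilon$. Yet every single retiming pairs two intervals whose upper ends differ by at least $1$. Viewing pipes as set-valued traces, as in [9], therefore does not give $H_S$. The retiming must depend on the trace.

## 3 Approximating the Hausdorff Distance

### 3.1 Grid Curves

Fix a rational $\varepsilon>0$, and let $M$ bound the norm of every point of $\hat R_1$ and $\hat R_2$. Divide each segment of $R_1$ into $\lceil 2M/\varepsilon\rceil$ equal parts, whose ends we call *grid times*. Within one part, the sets $\hat R_1(t)$ are at Hausdorff distance at most $\varepsilon$ from each other.

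Tile $\mathbb R^d$ by cubes of side $\varepsilon/d$. For each grid time $s$ and each cube that meets $R_1(s)$, take the lexicographically least point $x$ of the intersection. Let $V$ be the set of these pairs $(x,s)$. Each has polynomially many bits, and linear programming computes it from $s$ and the cube.

A *grid curve* is a polygonal curve with vertices in $V$. Its time coordinate must run from the first grid time to the last, and along each edge it either stays fixed or advances to the next grid time. Let $\Delta$ be the supremum of $\rho(z,\hat R_2)$ over grid curves $z$.

**Lemma 2.** *$\Delta\le\vec H_S(R_1,R_2)\le\Delta+3\varepsilon$.*

*Proof.* By convexity, every grid curve fits $\hat R_1$. This gives the first inequality.

For the second, take $f\in\mathrm{Fpipe}(R_1)$. Refine the grid times until the polygonal interpolation of $\hat f$ is within $\varepsilon$ of $\hat f$. Move each vertex into $\hat R_1(s)$, where $s$ is the latest grid time not after it. Then move it to a point of $V$ with time $s$. Each move can be made with length at most $\varepsilon$, so we obtain a grid curve within $3\varepsilon$ of $\hat f$. ∎

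### 3.2 The Decision Procedure

A grid curve may be very long, but it need not be stored.

**Lemma 3.** *Given a rational $\delta\ge0$, we can decide whether $\Delta>\delta$ in polynomial space.*

*Proof.* By Lemma 1, we must decide whether some grid curve fails to fit $\hat R_2^\delta$. We guess its vertices one at a time and run the free space algorithm of Alt and Godau [1].

A *cell* pairs an edge of the curve with a segment of $R_2$. Its *free space* is the set of parameter pairs at which the point of the edge lies in the set $\hat R_2^\delta(t)$. This set is convex, and its intersection with each side of the cell is computable by linear programming [9, Section 5.2].

For $v\in V$, let $I_k(v)$ be the interval of times $t$ in segment $k$ with $v\in\hat R_2^\delta(t)$. We store the current vertex $v$. For each $k$, we also store the set of $t\in I_k(v)$ such that the curve so far fits the pipe up to time $t$. This *reachable* set is empty or a final subinterval of $I_k(v)$. Initially it is all of $I_k(v)$ if $v$ lies in every thickened sample up to the start of segment $k$, and is empty otherwise.

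When the next vertex $v'$ is guessed, we process the cells in order of $k$. If the side of the cell at time $t_k$ has a reachable point, all of $I_k(v')$ is reachable. Otherwise, the reachable points of $I_k(v')$ are those at or after the least reachable point of $I_k(v)$, if there is one. The side at $t_{k+1}$ is computed symmetrically.

Every stored lower end therefore equals $\min I_k(v'')$ for some $v''\in V$, so the state has polynomial size. We accept if the current vertex has the last grid time and the final time of $R_2$ is unreachable. Savitch's theorem [16] removes the nondeterminism. ∎

Bisection on $\delta\in[0,2M]$, in both directions, now gives the first result.

**Theorem 1.** *Given PPRs $R_1,R_2$ of any dimension and a rational $\varepsilon>0$ in binary, we can compute $\vec H_S(R_1,R_2)$ and $H_S(R_1,R_2)$ to within $\varepsilon$ in polynomial space, for the $L_1$ and $L_\infty$ norms.* ∎

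**Bounded Windows.** Suppose each time interval of length $2\delta$ meets at most $\omega$ segments of $R_2$. At most $\omega$ of the sets $I_k(v)$ are then nonempty, so the procedure has at most $(|V|+1)^{\omega+1}$ states. For fixed $d$ and $\omega$, graph search distinguishes $\vec H_S\le\delta$ from $\vec H_S>\delta+3\varepsilon$ in time polynomial in the input length and $M/\varepsilon$.

## 4 From Forbidden Patterns to Hausdorff Distances

In the constructions below, $d\le2$ and the norm is $L_\infty$. The *height* of a point is its last coordinate.

**Definition 2 (Avoidance Instance).** An *avoidance instance* consists of a PPR $W$ and PPRs $E_1,\dots,E_n$, called *patterns*, with $n\geq1$. The first and last samples of $W$ are $\{0\}$. The first and last samples of each pattern lie at height at least $1$. A *$\delta$-witness* is a trace that fits $W$ and has no subtrace fitting any $E_i^\delta$.

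The reduction has two tasks. A single pipe must express a choice among $n$ patterns, and for this we use padding in the manner of [10, 12]. The reverse direction of the Hausdorff distance must also be small. For this we append progressively thicker copies of one pipe, so that a trace can be shifted by one copy at little cost.

**Proposition 2 (Reduction).** *Take an avoidance instance with $m_0$ samples, all in $\Omega=[-M,M]^d$ for an integer $M$, and a rational $0<\varepsilon<1$. In time polynomial in the input length and $M/\varepsilon$, we can construct PPRs $X,Y$ over $[0,\varepsilon]$ with $O(m_0^2M/\varepsilon)$ samples such that, for every $\delta\in[\varepsilon,1)$, the following are equivalent:*

*(a) there is a $\delta$-witness;*

*(b) $\vec H_S(Y,X)>\delta$;*

*(c) $H_S(X,Y)>\delta$.*

*For the equivalence of (a) and (b) alone, $O(m_0^2)$ samples and polynomial time suffice.*

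*Proof.* Let $\mathbf e$ be the last unit vector. Define two *spikes* and a universal pipe:

$$\sharp=\langle0,-(M+3)\mathbf e,0\rangle,\qquad \flat=\langle0,-(M+5)\mathbf e,0\rangle,\qquad U=\langle0,[-M-5,M+5]^d,0\rangle.$$

Put

$$C_i=\langle0,\Omega\rangle\,E_i\,\langle\Omega,0\rangle,\qquad P=C_1\cdots C_n,\qquad K=\sharp\, C_1\,\sharp\, C_2\cdots\sharp\, C_n\,\sharp,$$

$$Z_0=\flat\ (\sharp P)^{n-1}\ \sharp\, W\,\sharp\ (P\sharp)^{n-1}.$$

The pipe $Z_0$ has $2n$ spikes $\sharp$, and $W$ lies between spikes $n$ and $n+1$. Obtain $Z_j$ from $Z_0$ by adding $j\varepsilon B$ to every sample except the first and last. With $N=\lceil(M+5)/\varepsilon\rceil$, let

$$X=U\,K\,U\,Z_1\cdots Z_N,\qquad Y=U\,Z_0\,Z_1\cdots Z_N,$$

with equally spaced sample times in $[0,\varepsilon]$. By Proposition 1 and (1), it suffices to prove three claims.

**(i) Every trace that fits $X$ fits $Y^\varepsilon$.** The part that fits $UKU$ is a loop at $0$ in the box of $U$, so it fits $U$. The part that fits $Z_j$ fits $Z_{j-1}^\varepsilon$. The final point $0$ lies in every sample of $Z_N$, so it fits $Z_N$.

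**(ii) If there is no $\delta$-witness, every trace that fits $Y$ fits $X^\delta$.** A loop at $0$ in $\Omega$ fits $C_i^\delta$ whenever it has a subtrace that fits $E_i^\delta$. Hence the parts that fit $P$ fit every $C_j^\delta$, and the part that fits $W$ fits some $C_i^\delta$.

The portion from spike $n-i+1$ through spike $2n-i+1$ of $Z_0$ therefore fits $K^\delta$. Everything before it fits $U$, and so does the rest of the $Z_0$-part. The remaining parts fit $Z_1\cdots Z_N$.

**(iii) If $w$ is a $\delta$-witness, some trace fits $Y$ but not $X^\delta$.** Let $z$ fit $Z_0$, with $w$ as its $W$-part and with the spikes traversed at constant speed. Let $f$ consist of $N+1$ copies of $z$. Then $f$ fits $Y$. Suppose it fits $X^\delta$, so that a subtrace $f'$ fits $K^\delta$.

A *dip* is a maximal interval on which $f$ has height below $-M-2$. There is one dip for each spike. The trace $f'$ starts and ends above height $-1$, so it contains every dip that it meets. It stays above height $-M-4$, so these dips all belong to $\sharp$-spikes of a single copy of $z$.

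Each of the $n+1$ spike tips of $K$ is matched with a point in a dip. Consecutive tips use different dips, because $K$ returns to $0$ between them.

They also use consecutive dips. Otherwise, the lowest point of a skipped dip is matched with a point of $K$ below height $-M-2$. That point lies on the spike of one of the two tips. Between it and that tip, $K$ stays below $-M-2$, so $f'$ stays below $-M-1$. But $f'$ returns to $0$ between any two dips.

Any $n+1$ consecutive spikes among $2n$ include spikes $n$ and $n+1$. So a subtrace between the points matched in those two dips fits some $E_i^\delta$. Its ends have positive height and the spikes do not, so it is a subtrace of $w$. This is a contradiction.

Claims (ii) and (iii) also hold with $N=0$, which gives the last assertion. ∎

## 5 Hardness for Scalar Pipes

We start from a word problem in which the symbol $?$ matches either bit. Its hardness follows by the method of Meyer and Stockmeyer [11]. The proof is in the Appendix.

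**Lemma 4.** *Given $u,v\in\{0,1\}^+$ and $\pi_1,\dots,\pi_n\in\{0,1,?\}^+$, it is PSPACE-hard to decide whether some word in $u\{0,1\}^+v$ has no factor matching any $\pi_i$.*

Call such a word *good*. We encode a bit by the height of a peak. Define

$$T_0=\langle2,[0,4],4,[2,6],2\rangle,\qquad T_1=\langle2,[0,4],4,[2,7],6,[2,7],2\rangle,$$

$$T_?=\langle2,[0,4],4,[2,7],2\rangle.$$

A trace that fits $T_0$ or $T_1$ also fits $T_?$. Extend the notation to words by concatenation, and take

$$W=\langle0,2\rangle\ T_u\ \langle2,[0,7],4,2\rangle\ T_v\ \langle2,0\rangle,\qquad E_i=T_{\pi_i}.$$

**Lemma 5.** *For each $0\le\delta<1$, this instance has a $\delta$-witness iff there is a good word.*

*Proof.* **"Only if".** Let $w$ be a $\delta$-witness. Its middle part starts at $2$, stays in $[0,7]$, and ends with a descent from $4$ to $2$. Cut this part alternately at the next visit to $4$ and the next visit to $2$. By uniform continuity there are finitely many cuts, and the last is at the end of the descent.

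Each resulting piece from $2$ through $4$ back to $2$ fits $T_1$ if it reaches $6$, and fits $T_0$ otherwise. So a subtrace of $w$ fits $T_x$ for some $x\in u\{0,1\}^+v$. A factor of $x$ matching $\pi_i$ would give a subtrace fitting $E_i$. Hence $x$ is good.

**"If".** Let $b_1\cdots b_k$ be good, and let $w$ be the polygonal trace through

$$0,\ 5+2b_1,\ 0,\ 5+2b_2,\ 0,\ \dots,\ 5+2b_k,\ 0.$$

Cutting $w$ at its first visit to $2$ and at each downward crossing of $2$ shows that it fits $W$.

Suppose a subtrace fits $T_\pi^\delta$. It splits into two stages for each symbol of $\pi$.

- The first stage runs from $(1,3)$ to $(3,5)$ and stays below $5$. It contains no peak and ends higher than it starts, so it ends on a rising edge.
- The second stage runs from there to $(1,3)$ and stays above $1$. It contains no zero and ends lower than it starts, so it contains exactly one peak.

For the symbol $0$, the second stage stays below $7$, so the peak is $5$. For the symbol $1$, it exceeds $5$, so the peak is $7$. Thus $\pi$ matches a factor of $b_1\cdots b_k$, and $\pi$ is none of the $\pi_i$. ∎

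**Theorem 2.** *Fix $0<\eta<1$. For two PPRs over $\mathbb R$ with $m$ samples in total, it is PSPACE-hard to distinguish $H_S<m^{\eta-1}$ from $H_S\ge1$. It is also PSPACE-hard to distinguish $\vec H_S\le2^{-m}$ from $\vec H_S\ge1$.*

*Proof.* Apply Proposition 2 with $M=7$. By Lemma 5, the distance is at least $1$ if there is a good word, and at most $\varepsilon$ otherwise. With $\varepsilon=m_0^{-c}$ we have $m=O(m_0^{c+2})$, so $\varepsilon<m^{\eta-1}$ for a large enough constant $c$. In the directed case $m$ does not depend on $\varepsilon$, and we take $\varepsilon=2^{-m}$. ∎

By Theorem 1, both gap problems are PSPACE-complete.

## 6 Undecidability for Planar Pipes

When a polygon moves, the distance a trace can travel towards a vertex depends on the time. A pattern can compare two such distances, and hence two times. We first describe the constraints that this gives us.

### 6.1 Timer Systems

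**Definition 3 (Timer System).** A *timer system* has finitely many timers. Timer $c$ has a ratio $\lambda_c\in\{2,\frac83,3\}$, a sign $\sigma_c=\pm1$, and its own letters $\mathrm{start}_c$ and $\mathrm{stop}_c$. The system also has a nondeterministic finite automaton over these letters. Every accepted word is nonempty, and its projection to each timer $c$ lies in $(\mathrm{start}_c\,\mathrm{stop}_c)^*$.

A *schedule* for a word $a_1\cdots a_n$ is a sequence $0\le s_1\le\dots\le s_n\le1$ such that

$$\sigma_c(\lambda_cs_i-s_j)>0$$

whenever $a_i=\mathrm{start}_c$ and $a_j$ is the next $\mathrm{stop}_c$. The system is *feasible* if some accepted word has a schedule.

In logarithmic time these are strict clock constraints, with the incommensurable constants $\log2$ and $\log3$. This is the setting of [13, 15]. The Appendix proves the version we need.

**Lemma 6.** *From a two-counter machine we can compute a timer system that is feasible iff the machine halts.*

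Put $\sigma(\mathrm{start}_c)=\sigma_c$, $\sigma(\mathrm{stop}_c)=-\sigma_c$ and $h_i=\sigma(a_i)s_i$. The schedule constraint then reads

$$\lambda_ch_i+h_j>0.\tag{2}$$

### 6.2 Timers as Pipes

Fix a timer system. We may assume that its automaton has no silent transitions, one initial state $q_0$ and one final state $q_f$. Call its states and letters *symbols*, and number them $1,\dots,k$. Put $\sigma(q)=0$ for each state $q$.

**The Moving Polygon.** For each symbol $a$ and each $s\in[0,1]$, define a point and an affine function:

$$p_a(s)=\big(20a,\ 20(k^2+1-a^2)+\sigma(a)s\big),\qquad \ell_a(x,y)=y+2ax-20(k^2+1+a^2).$$

Then $\ell_a(p_b(s))=-20(a-b)^2+\sigma(b)s$ and $\ell_a(0)\le-20$. For $s=0,1$, let $Q(s)=\mathrm{conv}\{0,p_1(s),\dots,p_k(s)\}$. In between, let $Q(s)=(1-s)Q(0)+sQ(1)$. For all $s$,

$$0\in Q(s),\qquad p_a(s)\in Q(s),\qquad \max_{Q(s)}\ell_a=\ell_a(p_a(s))=\sigma(a)s.\tag{3}$$

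We take

$$W=\langle0,\ p_{q_0}(0),\ Q(0),\ Q(1),\ p_{q_f}(1),\ 0\rangle.$$

Let $\Pi=\mathrm{conv}(Q(0)\cup Q(1))$. Checking vertices shows that on $\Pi$ we have $\ell_a+\ell_b\le-18$ for $a\ne b$, and $y\ge\ell_a+20$. The *caps* $\{p\in\Pi:\ell_a(p)\ge-3\}$ are therefore pairwise disjoint. Define

$$\Gamma_a=\{p\in\Pi:\ell_a(p)=-3\},\qquad G=\{p\in\Pi:\ell_b(p)\le-3\text{ for all }b\},$$

$$G_a=\{p\in\Pi:\ell_b(p)\le-3\text{ for all }b\ne a\}.$$

Each $\Gamma_a$ is nonempty, is contained in $G$, and lies at height at least $17$.

**The Patterns.** For a timer with start letter $a$, stop letter $b$ and ratio $\lambda$, let

$$S(r)=\{p:\ -\beta\le\ell_a(p)-r\le0,\ \ -\beta\le\ell_b(p)+\lambda r\le0\},\qquad -1\le r\le1.$$

Here $\beta$ is an integer so large that both lower bounds always hold on $\Pi$. The gradients of $\ell_a$ and $\ell_b$ are independent, so $S(r)$ is a fixed parallelogram translated affinely with $r$. Hence $\langle S(-1),S(1)\rangle$ runs through the sets $S(r)$ in increasing order of $r$. Since $\lambda\le3$, each $S(r)$ contains $G$.

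We use three families of *templates*:

- **(A)** $\langle\Gamma_a,G,\Gamma_b\rangle$, for distinct $a,b$ that are both states or both letters.
- **(B)** $\langle\Gamma_q,G_a,\Gamma_a,G_a,\Gamma_{q'}\rangle$, for states $q,q'$ and letters $a$ such that $(q,a,q')$ is not a transition.
- **(C)** $\langle\Gamma_q,G,\Gamma_a,S(-1),S(1),\Gamma_b,G,\Gamma_{q'}\rangle$, for all states $q,q'$ and each timer, with $a,b,S$ as above.

Let $\delta=1/(4k+2)$. The patterns $E_i$ are the templates translated by $(-\delta,-\delta)$. So $E_i^\delta$ is its template with every set $A$ replaced by

$$A^+=A+[-2\delta,0]^2\supseteq A.$$

Adding a vector of $[-2\delta,0]^2$ lowers each $\ell_a$ by an amount in $[0,1]$. Every upper bound on $\ell_a$ over $A$ thus also holds over $A^+$. On $\Gamma_a^+$ we have $\ell_a\ge-4$.

**Lemma 7.** *This avoidance instance has a $\delta$-witness iff the timer system is feasible.*

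*Proof.* **"Only if".** Let $w$ be a $\delta$-witness. Then no subtrace of $w$ fits a template. Since $w$ fits $W$, there is a non-decreasing function $s$ with $w(t)\in Q(s(t))$ for all $t$.

A *visit* to $a$ is a maximal time interval that begins and ends in the cap of $a$ and meets no other cap. There are finitely many visits, because the caps are compact and disjoint. A visit to $a$ begins and ends on $\Gamma_a$ and stays in $G_a$. Between visits, $w$ stays in $G$.

The first visit is to $q_0$ and the last is to $q_f$. By (A), states and letters alternate. By (B), the visits spell an accepting run on some word $a_1\cdots a_n$.

In the visit to $a_i$, choose a time at which $\ell_{a_i}$ is largest, and let $s_i$ be the value of $s$ at that time. The $s_i$ are non-decreasing. By (3), $\ell_{a_i}\le h_i$ throughout this visit.

Suppose (2) fails for a start $a_i=a$ and its stop $a_j=b$. Consider $w$ from the beginning of the first of these visits to the end of the second. It makes no other visit to $a$ or $b$. So throughout it we have

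$$\ell_a\le h_i,\qquad \ell_b\le h_j\le-\lambda h_i.$$

This part of $w$ thus stays in $S(h_i)$. Its ends lie in every $S(r)$, so it fits $\langle\Gamma_a,S(-1),S(1),\Gamma_b\rangle$. Together with the two adjacent passages through $G$, it fits a template (C). This is a contradiction, so $s_1,\dots,s_n$ is a schedule.

**"If".** Take an accepting run and a schedule for its word. Assign times to the states of the run so that the whole sequence of times is non-decreasing. For each symbol $a$ of the run, with time $s$, let $w$ traverse the *petal* $0\to p_a(s)\to0$. By (3), $w$ fits $W$: the parameter $s$ advances while $w$ rests at $0$.

On an $a$-petal we have $\ell_b\le-19$ for $b\ne a$, and at its tip we have $\ell_a\ge-1$. Hence only $a$-petals meet $\Gamma_a^+$. The set $G^+$ contains no tip, and $G_a^+$ contains only tips of $a$-petals.

A subtrace fitting a thickened pattern (A) would join two adjacent petals of the same kind. For (B), it would pass through petals $q,a,q'$, with only $a$-petals strictly between the first and the last. Then $qaq'$ would be a factor of the run. Both cases are impossible.

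Suppose a subtrace fits a thickened pattern (C). Its first part runs from a $q$-petal to an $a$-petal without meeting a tip, so it ends before the tip of that $a$-petal. In the same way, its last part begins after the tip of a later $b$-petal.

The middle part therefore contains the tips of a start $a_i$ and of its stop $a_j$. These tips lie in $S(r)^+$ and $S(r')^+$ for some $r\le r'$. So $h_i\le r$ and $h_j\le-\lambda r'$, which contradicts (2). ∎

### 6.3 The Threshold Problem

**Theorem 3.** *Fix $d\ge2$ and the $L_1$ or $L_\infty$ norm. Given PPRs $R_1,R_2$ over $\mathbb R^d$, it is undecidable whether $H_S(R_1,R_2)\le1$. More precisely, the problem is $\Pi^0_1$-complete. The same holds for $\vec H_S$.*

*Proof.* Given a two-counter machine, apply Lemmas 6 and 7, and then Proposition 2 with $\varepsilon=\delta$. Scale values and times by $1/\delta$. For the resulting planar pipes, both $H_S(X,Y)$ and $\vec H_S(Y,X)$ exceed $1$ exactly when the machine halts. Halting from zero counters is $\Sigma^0_1$-complete [14].

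The map $(x,y)\mapsto\frac12(x+y,\,x-y)$ is an isometry from the $L_\infty$ plane to the $L_1$ plane. For $d>2$, append zero coordinates. Finally, Theorem 1 makes both $H_S>1$ and $\vec H_S>1$ semi-decidable. ∎

## 7 Conclusions

The Hausdorff distance between the trace sets of two PPRs is a computable real number. Approximating it is PSPACE-complete in every dimension, and comparing it exactly with a threshold is undecidable from dimension two onwards. By contrast, the threshold problem for the minimum distance between the same sets is solvable in polynomial time [9].

Two exact problems remain open here: the threshold problem for scalar pipes, and the threshold problem with bounded windows.

## 8 Appendix

**Proof of Lemma 1.** Suppose $\rho(f,R)\le\delta$. Take traces in $\mathrm{Fpipe}(R)$ and retimings whose costs tend to $\rho(f,R)$. Parameterize the graph of each retiming affinely by the sum of its two coordinates. These matchings are uniformly Lipschitz, so a subsequence converges uniformly to a matching. The function $\mathrm{dist}(f(s),R(t))$ is continuous, and hence is at most $\delta$ along the limit.

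Conversely, suppose $f$ fits $R^\delta$, and let $\varepsilon>0$. Take a convex combination of the matching with the affine matching, giving the latter a small positive weight. This yields a retiming $r$ with $\mathrm{dist}(f(r(t)),R(t))\le\delta+\varepsilon$ for all $t$.

Choose a partition that contains the sample times, so fine that $f\circ r$ varies by at most $\varepsilon$ on each part. At each partition time $t$, let $g(t)$ be a point of $R(t)$ nearest to $f(r(t))$, and interpolate linearly. By convexity, $g\in\mathrm{Fpipe}(R)$ and $\|f\circ r-g\|\le\delta+2\varepsilon$ everywhere. ∎

**Proof of Lemma 4.** Fix a deterministic one-tape polynomial-space machine for a PSPACE-complete language. Write its computation on an input as an infinite word

$$c=c_0c_1\cdots=\#\kappa_0\#\kappa_1\#\cdots.$$

The configurations $\kappa_i$ have a common length $L-1\geq1$, the state is attached to the scanned cell, and a halting configuration repeats forever. There is a fixed function $\nu$ with $c_{i+L}=\nu(c_{i-1},c_i,c_{i+1})$ for $i\ge1$. We may assume that the machine accepts iff a special letter $\gamma$ occurs in $c$, and that $\gamma$ does not occur in $\kappa_0$ or $\kappa_1$.

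Encode the letters by distinct words $110\,b_10\cdots b_e0$ of a common length $\mu$. In a concatenation of codewords, $11$ occurs only at the start of a codeword. Let $u$ encode $c_0\cdots c_L$, and let $v$ encode $\gamma$. For each triple of letters $xyz$ and each $1\le j\le\mu$, forbid

$$\mathrm{code}(xyz)\ \ ?^{(L-2)\mu+j-1}\ \ \bar b,$$

where $\bar b$ is the complement of bit $j$ of $\mathrm{code}(\nu(x,y,z))$.

No forbidden pattern occurs in $\mathrm{code}(c)$, since an occurrence would be aligned with the codewords. If a word begins with $u$ and departs from $\mathrm{code}(c)$, its first wrong bit completes a forbidden pattern. The good words are thus the prefixes of $\mathrm{code}(c)$ that lie in $u\{0,1\}^+v$. One exists iff the machine accepts. ∎

**Proof of Lemma 6.** The schedule constraints are homogeneous, so we may ignore the bound $s_n\le1$.

*Chains.* We first describe a more convenient model. An automaton reads *events*, each of which belongs to one of finitely many *chains*. A chain is either *fast* or *slow*. Every event except the first of its chain carries a ratio $\lambda$. Times are non-negative and non-decreasing. If an event has time $s'$ and the previous event of its chain has time $s$, we require $s'<\lambda s$ in a fast chain and $s'>\lambda s$ in a slow chain. In our words, every chain will have at least two events.

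This model reduces to timers. Give each chain two timers per ratio, with sign $+1$ if it is fast and $-1$ if it is slow. The $i$-th gap of the chain is measured by the timer chosen by the parity of $i$ and the gap's ratio, which the automaton guesses in advance. Replace each event by the start letter of the following gap and the stop letter of the preceding gap, where these exist. Put the start first in a fast chain, and the stop first in a slow chain.

A schedule of events gives a schedule of letters, by using each event's time for its letters. Conversely, give each event the time of one of its letters. For a gap in a fast chain, the chosen order yields

$$s'\le s(\mathrm{stop})<\lambda\,s(\mathrm{start})\le\lambda s.$$

In a slow chain all three inequalities are reversed.

*The construction.* View the counter machine as a control graph whose edges increment, decrement, test for zero, or test for nonzero. We may assume that it begins with a zero test on each counter. We may also assume that each increment is immediately followed, and each decrement immediately preceded, by a nonzero test of that counter.

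There are three *tracks* $r=0,1,2$. Track $r$ has a fast chain $\mathit{early}_r$ and a slow chain $\mathit{late}_r$. There is also a slow chain $\mathit{open}$ and a fast chain $\mathit{close}$. A *beat* is given by a nonempty set $A$ of tracks, with a ratio for each. Track $0$ always has ratio $2$. The beat consists of these events, in order:

$$\mathit{open}\ (\text{if }0\in A),\qquad \mathit{early}_r\ (r\in A),\qquad \mathit{late}_r\ (r\in A),\qquad \mathit{close}\ (\text{if }0\in A).$$

The events of track $r$ carry its ratio, while *open* and *close* carry ratio $2$. A beat is *idle* if all its ratios are $2$.

The automaton first reads a beat with $A=\{0,1,2\}$ and no ratios. It then follows a path of the control graph to the halting location, skipping idle beats freely between operations. For an operation on counter $r\in\{1,2\}$, it reads the following.

- **Increment:** a beat in which track $r$ has ratio $3$ and any other track has ratio $2$.
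- **Decrement:** the same, with $\frac83$ in place of $3$.
- **Zero test:** an idle beat containing both $0$ and $r$.
- **Nonzero test:** a block of idle beats in which $r$ occurs exactly in the first and last, and $0$ occurs in some beat strictly between them.

The *nominal time* of a track is the product of its ratios so far. For track $r\in\{1,2\}$ it has the form $2^i3^c$, where $c$ is the number of increments minus the number of decrements of counter $r$. We call $c$ the value of that counter.

*A schedule gives a halting run.* Choose a time $\tau$ between the early and the late events of the initial beat. The second event of $\mathit{early}_0$ has a non-negative time below $2\tau$, so $\tau>0$. Rescale to $\tau=1$. By induction, at every later beat containing track $r$, its nominal time $\Lambda$ satisfies

$$s(\mathit{early}_r)<\Lambda<s(\mathit{late}_r).\tag{4}$$

At the beat where track $0$ has nominal time $2^j$, write the interval from *open* to *close* as $2^jJ_j$. The chain *open* is slow and *close* is fast. Together with (4), this gives

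$$1\in J_{j+1}\subseteq J_j.$$

Consider a test of counter $r$ at value $c$, and let $2^j$ be the nominal time of track $0$ at the occurrence that the test requires. Put $O_c=\{2^i3^c:i\in\mathbb Z\}$.

- In a zero test, (4) puts the nominal time of track $r$ in $2^jJ_j$. So $J_j$ meets $O_c$.
- In a nonzero test, (4) puts $2^jJ_j$ strictly between consecutive nominal times $\Lambda$ and $2\Lambda$ of track $r$. So $J_j$ misses $O_c$.

Since $1\in J_j\cap O_0$, no nonzero test occurs at value $0$. Hence the values never become negative.

Suppose a zero test occurs at a value $c>0$. Some earlier increment reached $c$ and was followed by a nonzero test. So an earlier interval $J_{j'}\supseteq J_j$ misses $O_c$, which is a contradiction. All tests are therefore correct, and the machine halts.

*A halting run gives a schedule.* We generate beats in order of nominal time. Let $\Lambda_r$ be the current nominal time of track $r$, and let $\lambda_r$ be its next ratio, normally $2$. The next beat consists of the tracks that minimize $\lambda_r\Lambda_r$. To increment or decrement counter $r$, raise $\lambda_r$ to $3$ or $\frac83$ until track $r$ next occurs, and then restore it to $2$. A ratio is lowered only when its track has just occurred, so the nominal times of the beats strictly increase.

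If counter $r$ is zero, tracks $0$ and $r$ are both next due at the least power of $2$ beyond the current beat. They occur together, which gives a zero test. If it is nonzero, a power of $2$ lies strictly between the next two nominal times of track $r$. This gives a nonzero test.

We obtain an accepted word whose beats have nominal times $1=\tau_0<\dots<\tau_n$. For a number $\xi>1$, schedule the open, early, late and close events of beat $j$ at

$$\tau_j\xi^{\,j-2n},\qquad \tau_j\xi^{-j},\qquad \tau_j\xi^{\,j},\qquad \tau_j\xi^{\,2n-j},$$

respectively. These times are ordered within each beat. They are also ordered between beats if $\xi$ is close enough to $1$. The exponent of $\xi$ strictly decreases along each fast chain and strictly increases along each slow chain, so every constraint holds. ∎
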